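# Decentralized Surge Pricing for Controlling Age of Information: A Tight $\sqrt{\log N}$ Bound for Monotone Norms under Poisson Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A provider pays mobile users to keep $N$ zones fresh, and its customers depend on the zones jointly. Mean field pricing lets each zone act alone, but does not say how much is lost by doing so. We determine the worst-case loss, in steady state, when the objective is an arbitrary monotone norm of the ages. Users arrive as a Poisson process, have i.i.d. private costs with an arbitrary known distribution, and sample at most one zone each. We show that two prices per zone suffice. A regular price, together with a surge price triggered by the zone's own age, comes within a factor $O(\sqrt{\log N})$ of a clairvoyant central planner, while paying no more than the planner's bare sampling costs. This order is optimal for two separate reasons. No causal policy has a better worst-case order against the planner, even if it is centralized and sees all costs. Also, zones that share only a broadcast of $N^{1-\varepsilon}$ bits per unit time can lose $\Omega(\sqrt{\varepsilon\log N})$ against centralized posted prices. Finally, when each user is tied to one zone, decentralized pricing loses only a constant factor in two cases: for symmetric norms against causal policies, and for uniform costs against the planner.

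## 1 Introduction

Navigation, parking and air-quality services buy their data from passing mobile users. The freshness of a zone is measured by its age of information (AoI), the time since its latest sample [2]. Users come at random and do not disclose their sampling costs, so the provider must steer the AoI through prices.

Wang and Duan [1] introduced dynamic pricing for this purpose. They stressed that a customer crossing a city depends on many zones at once, while exchanging data among zones is expensive. Their mean field pricing avoids this exchange. They establish an asymptotic Nash equilibrium for it, working with linearized expected ages that are coupled through their average. However, an equilibrium need not be efficient. How much freshness is given up, compared with a planner who coordinates all zones and knows every user in advance?

Two difficulties arise. First, a holistic objective need not be an average. The staleness of the worst route, for example, depends on which zones are stale together, and no single zone can observe this. Second, the usual lower bound on the optimal AoI uses only sampling rates. It can be off by a factor $\log N$ even for the maximum age, so it cannot certify any smaller ratio.

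We work with Poisson arrivals, known cost distributions and steady-state objectives, and obtain the following results.

- *Surge pricing for every monotone norm.* Each zone uses one regular price, one surge price and one age deadline. The resulting staleness is within $O(\sqrt{\log N})$ of the planner's, and the payments do not exceed the planner's true costs (Theorem 3.1). Users may selfishly choose which one zone to sample. If each user is tied to a zone, then a zone needs only its own statistics, its budget and $N$, and the budgets come from a convex program.
- *The value of foresight.* On some instances, every causal policy loses $\Omega(\sqrt{\log N})$ against the planner (Theorem 4.1). Surge pricing is thus order-optimal in the worst case among all causal mechanisms.
- *The value of communication.* On other instances, every policy limited to a broadcast of $N^{1-\varepsilon}$ bits per unit time loses $\Omega(\sqrt{\varepsilon\log N})$ against centralized posted prices (Theorem 4.2). Hence no short mean field signal closes the gap.
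- *When decentralization costs only a constant.* For users tied to their zones, an escalating price is within a constant factor of every causal policy for weighted symmetric norms and arbitrary costs. For uniform costs, it is within a factor $24$ of the planner for every monotone norm (Theorem 5.1).

The main idea of the upper bound is to split the arrivals into about $\sqrt{\log N}$ independent copies and run the planner on each. One copy can occasionally rescue a zone by buying an expensive sample, but a constant fraction of the copies almost never do so together.

Section 2 sets up the model, and Section 3 analyzes surge pricing. Section 4 proves the lower bounds, Section 5 gives the constant-factor results, and Section 6 concludes.

### 1.1 Related Work

Besides [1], the closest works are by Li and Liu [3] and by Li and Duan [4]. The former bound the price of anarchy of a linear age-based reward when users choose where to sample. The latter design centralized online prices for parallel paths. Without payments, Kadota et al. [5] prove guarantees for the weighted sum of ages, and Tripathi and Modiano [6] study sums of functions of individual ages. Sun et al. [7] treat symmetric nonseparable penalties under synchronized packet arrivals. We know of no earlier guarantee for arbitrary monotone norms. Adapting the stationary randomized policies of [5] gives constant prices, whose worst-case ratio in our model is $\Theta(\log N)$.

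Theorem 3.1 is a prophet inequality for minimization; see [8], [9] for the single-choice problem. Kesselheim, Molinaro and Singla [10] handle many norms in online problems by supermodular approximation, and show that some monotone norms admit no good approximation of that kind.

Several of our ingredients are standard. These are the accounting of payments and surplus in posted pricing [11], amplification by independent repetition, and witness counting from load balancing [12]. Lemma 5.1 adapts known estimates for symmetric norms of independent variables [13], [14].

## 2 System Model and Problem Formulation

There are $N$ zones, and time is continuous. Users arrive as a Poisson process of finite rate on $\mathbb R$. Their private cost vectors $c\in(0,\infty]^N$ are i.i.d. with an arbitrary known distribution, where $c_i=\infty$ means that zone $i$ is out of reach. A user samples at most one zone upon arrival and then leaves. The age $A_i(t)$ is the time since the latest sample of zone $i$, and we write $A=A(0)$.

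Users are *local* if each has exactly one finite cost, as in [1]. The zones then have independent arrival streams, with rates $\alpha_i>0$ and cost CDFs $F_i$.

Let $\|\cdot\|$ be a *monotone* norm, meaning that $0\le a\le a'$ implies $\|a\|\le\|a'\|$. Fix $k\ge1$. For a nonnegative random vector $X$, put
$$D(X)=\big(\mathbb E\|X\|^k\big)^{1/k}.$$
This functional is monotone and satisfies the triangle inequality. We call $D(A)$ the *staleness*. Asymptotic notation may hide dependence on $k$.

Examples include weighted sums, the maximum age, and the largest total age along any route in a given family. The total age penalty in [1], $\sum_i\big(w_ia_i+\frac{1-w_i}{N}\sum_ja_j\big)^2$, is the square of a monotone norm on nonnegative vectors. Unlike [1], we use realized ages and steady-state averages, and we omit transmission delay and simultaneous arrivals.

**Definition 2.1.** A *schedule* is a random assignment of each user to one zone or to none, jointly stationary with the arrivals. Its *cost* is the expected sampling cost of the assigned users per unit time. It is *causal* if, for every $t$, the arrivals after $t$ are independent of the arrivals and assignments up to $t$.

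A general schedule represents a planner who sees the whole future and pays only true costs. A causal schedule may still see the current user's costs and the history of all zones.

Our mechanisms see neither. They post prices, and a user takes the offer with the largest surplus (offer minus cost) if that surplus is nonnegative. To avoid ties, in Sections 3 and 5 a posted price $q_i$ is presented as the offer $\xi_iq_i$. The factors $\xi_i$ are uniform on $[1,2]$, drawn independently for each user and zone.

We compare with an arbitrary *reference schedule* with ages $A^*$, finite cost $B^*$ and finite staleness $D^*=D(A^*)$. It is independent of our mechanisms' random choices. Let $r_i^*$ be its sampling rate in zone $i$, and let $\mu_i=\mathbb EA_i^*$. Since $\Pr(A_i^*\le x)\le r_i^*x$, we have $r_i^*>0$. Integrating this bound and applying Jensen's inequality give
$$\frac1{r_i^*}\le2\mu_i,\qquad \|\mu\|\le D^*.\tag{1}$$

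## 3 Decentralized Surge Pricing

Set
$$m=\Big\lceil\sqrt{k\ln(2kN)}\Big\rceil,\qquad \delta=e^{-10m}.$$

**Algorithm 1** (surge pricing with regular prices $p_i$ and surge prices $P_i$).

1. Each user is *flagged* independently with probability $1/2$.
2. To an unflagged user, every zone $i$ posts $p_i$. The resulting *regular samples* form independent Poisson streams. Let $r_i$ be the rate in zone $i$.
3. Zone $i$ is *urgent* when its age exceeds $d_i=14m/r_i$.
4. To a flagged user, every urgent zone $i$ posts $P_i$. The other zones make no offer.

Our prices will ensure $r_i>0$. An interval with no flagged user and a regular sample in every zone erases all earlier ages. Such intervals occur arbitrarily far in the past, so the algorithm has a unique stationary version.

**Theorem 3.1.** *In the model of Section 2, for every reference schedule there are prices for which Algorithm 1 pays at most $B^*$ per unit time and satisfies*
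$$D(A)\le 326\,m\,D^*=O\big(\sqrt{\log N}\big)\,D^*.$$
*The same prices work for all monotone norms.*

We first construct the prices. We then bound the wait for users who would accept a surge price, and finally account for competition among urgent zones.

### 3.1 Fixed Point for the Prices

Fix an integer $L\ge1$ and a price vector $q$. A user's *shortlist* consists of the $L$ zones with the largest positive surpluses $\xi_iq_i-c_i$, or all zones with positive surplus if there are fewer. She is a *candidate* for the zones on her shortlist.

Let $\rho_i(q)$ be the arrival rate of candidates for $i$. Let $o_i(q)$ be the rate at which the reference schedule assigns non-candidates to $i$. Then
$$o_i(q)\le r_i^*\le o_i(q)+\rho_i(q).\tag{2}$$

**Lemma 3.1.** *If $\theta>0$ and $L\ge4/\theta$, there are positive prices $q$ with $o_i(q)=\theta\rho_i(q)$ for all $i$ and $\sum_iq_i\rho_i(q)\le2B^*/\theta$.*

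**Proof:** Suppose $i$ is not on a user's shortlist $\Lambda$. Either its surplus is nonpositive, or $\Lambda$ has $L$ members whose surpluses are at least as large. In both cases
$$q_i-c_i\le\xi_iq_i-c_i\le\frac2L\sum_{j\in\Lambda}q_j.$$
Sum this over the users whom the reference schedule assigns outside their shortlists. Each user is assigned at most once, so
$$\sum_iq_io_i(q)\le B^*+\frac2L\sum_iq_i\rho_i(q).\tag{3}$$

For fixed $q$, almost surely no surplus is zero and no two positive surpluses coincide. Thus $\rho_i$ and $o_i$ are continuous, by dominated convergence. Choose $M>\max_i2B^*(1+1/\theta)/r_i^*$. By Brouwer's theorem, the map that sends $q$ to the projection of $q+o(q)-\theta\rho(q)$ onto $[0,M]^N$ has a fixed point $q$.

If $q_i=0$, then $\rho_i=0$ and $o_i=r_i^*>0$, so $q$ would not be fixed. Hence $q_i>0$ and $o_i\ge\theta\rho_i$, with equality unless $q_i=M$. Substituting in (3) gives $\sum_iq_io_i\le2B^*$, and therefore $\sum_iq_i\rho_i\le2B^*/\theta$. By (2), $q_ir_i^*\le2B^*(1+1/\theta)$. So $q_i<M$, and equality holds for every $i$. ∎

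### 3.2 Waiting Time for Candidates

We first record a bound for rare events. Suppose $W_i$ is a sum of exponential variables with $\mathbb EW_i\le C\mu_i$, and $G_i$ is an event with $\Pr(G_i)\le e^{-2m^2}\le(2kN)^{-2k}$. The $L^{2k}$ norm of $W_i$ is at most $2k\,\mathbb EW_i$. Writing $e_i$ for the unit vectors, the Cauchy–Schwarz inequality and (1) give
$$D\big((W_i\mathbf 1_{G_i})_i\big)\le\sum_i\|e_i\|\,\frac{2kC\mu_i}{2kN}\le CD^*.\tag{4}$$

The next lemma is the key step. It compares the joint waiting times with the planner's staleness, although the planner is free to use non-candidates.

**Lemma 3.2.** *Suppose $o_i\le\delta\rho_i$ for every $i$. Let $T_i$ be the time elapsed, at time $0$, since the $m$-th most recent flagged candidate for $i$. Then $D(T)\le26mD^*$.*

**Proof:** Let $Y_i$ be the time since the latest candidate for $i$, flagged or not. If $A_i^*<Y_i\le x$, the reference schedule assigned a non-candidate to $i$ during $(-x,0]$. Taking $x=\ln(1/\delta)/\rho_i$, we obtain
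$$\Pr(A_i^*<Y_i)\le e^{-\rho_ix}+o_ix\le\delta\big(1+\ln(1/\delta)\big)\le2\sqrt\delta.$$

Give each flagged user one of $3m$ colors uniformly at random. The color classes are independent Poisson processes, each with $1/(6m)$ times the original intensity. Dividing their arrival times by $6m$ gives $3m$ independent copies of the original process, including costs and factors $\xi$.

On copy $j$, let $Y^j$ be the analogue of $Y$. Draw $A^j$ from the conditional law of $A^*$ given these arrivals, independently for each $j$. The pairs $(Y^j,A^j)$ are then independent copies of $(Y,A^*)$.

Let $G_i$ be the event that $A_i^j<Y_i^j$ for at least $m$ colors. Then
$$\Pr(G_i)\le2^{3m}(2\sqrt\delta)^m=(16e^{-5m})^m\le e^{-2m^2}.$$
Only $m-1$ flagged candidates for $i$ arrive in $(-T_i,0]$. Hence more than $2m$ colors have $Y_i^j\ge T_i/(6m)$. Outside $G_i$, at least $m$ of these colors also have $A_i^j\ge T_i/(6m)$. Consequently, for all $i$ simultaneously,
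$$T_i\le6\sum_{j=1}^{3m}A_i^j+T_i\mathbf 1_{G_i}.$$
The first term contributes at most $18mD^*$ to $D(T)$. By (2), $r_i^*\le2\rho_i$, so $\mathbb ET_i=2m/\rho_i\le8m\mu_i$. By (4), the second term contributes at most $8mD^*$. ∎

### 3.3 Analysis of Staleness and Payments

From now on, candidates and the rates $\rho_i,o_i$ refer to the surge prices $P$ and to $L=\lceil4/\delta\rceil\le e^{12m}$.

**Proposition 3.1.** *Suppose that, for every $i$,*
$$r_i^*/10\le r_i\le\rho_i/2,\qquad o_i\le\delta\rho_i.\tag{5}$$
*Then Algorithm 1 has $D(A)\le326mD^*$, and zone $i$ pays at most $2p_ir_i+e^{1-14m}P_i\rho_i$ per unit time.*

**Proof:** Let $X_i(t)$ be the time since the latest regular sample of $i$, and write $X_i=X_i(0)$. This variable is exponential with mean $1/r_i\le20\mu_i$, and $A_i\le X_i$.

Let $H_i$ be the event $A_i>d_i+T_i$. Let $t_1<\dots<t_m$ be the arrival times of the last $m$ flagged candidates for $i$. On $H_i$, zone $i$ was urgent at each $t_l$ but was not sampled. The user at $t_l$ therefore preferred another urgent zone $j_l$, which must also be on her shortlist.

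Zone $j_l$ had no sample during $(t_l-d_{j_l},t_l)$ and was sampled at $t_l$. In particular, those of these intervals that belong to the same zone are disjoint.

Condition on all flagged users. There are at most $L^m$ choices of $(j_1,\dots,j_m)$ from the shortlists with this disjointness property. The regular streams are independent of each other and of the flagged users. For each choice, the probability that no interval contains a regular sample of its zone is $\prod_le^{-r_{j_l}d_{j_l}}=e^{-14m^2}$. Hence $\Pr(H_i)\le e^{-2m^2}$.

Now $A_i\le d_i+T_i+X_i\mathbf 1_{H_i}$ and $d_i\le280m\mu_i$. By (1), Lemma 3.2 and (4),
$$D(A)\le(280m+26m+20)D^*\le326mD^*.$$

Regular samples of $i$ are paid at most $2p_ir_i$ per unit time. Let $\nu_i$ be the rate of its surge samples. The intervals of length $1/r_i$ that end at these samples are disjoint, and $X_i(t)>d_i-1/r_i$ inside them. By stationarity, $\nu_i/r_i\le e^{1-14m}$. Surge payments are thus at most $2P_i\nu_i\le e^{1-14m}P_i\rho_i$. ∎

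**Proof of Theorem 3.1:** Obtain $p$ from Lemma 3.1 with $L=1$ and $\theta=4$. With $L=1$, the regular samples are exactly the unflagged candidates, so the candidate rate is $2r_i$. The lemma and (2) give
$$r_i^*/10\le r_i\le r_i^*/8,\qquad\sum_i2p_ir_i\le B^*/2.$$

Obtain $P$ from the same lemma with $L=\lceil4/\delta\rceil$ and $\theta=\delta$. Then $o_i=\delta\rho_i$, $r_i^*\le2\rho_i$ and $\sum_iP_i\rho_i\le2e^{10m}B^*$. Thus (5) holds. Proposition 3.1 gives the staleness bound and total payments at most $(1/2+2e^{1-4m})B^*\le B^*$. Neither price vector depends on the norm. ∎

Using the regular prices alone gives $A=X$. The ratio is then $O(\log N)$, the size of the largest of $N$ standard exponentials. The improvement comes from a balance. A deadline of order $m$ mean sampling intervals makes surges rare enough to reduce one failure probability to $e^{-\Theta(m)}$. Repeating $m$ times then gives $e^{-\Theta(m^2)}$, which is small enough for all $N$ zones.

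### 3.4 Pricing from Local Data

For local users, the fixed point is unnecessary. A price $q$ in zone $i$ is accepted at rate $\sigma_i(q)=\alpha_i\mathbb EF_i(\xi q)$, which is continuous and nondecreasing. For $z>0$, let $q_i(z)$ be the unique solution of $q\sigma_i(q)=z$, and put
$$R_i(z)=\sigma_i(q_i(z))=z/q_i(z).$$
Both $q_i$ and $R_i$ are nondecreasing, and $R_i(z)/z$ is nonincreasing. It follows that $R_i(z')\le(1+z'/z)R_i(z)$ for all $z,z'>0$. Therefore the least concave majorant $\bar R_i$ satisfies $R_i\le\bar R_i\le2R_i$.

**Corollary 3.1.** *Let users be local. Given budgets $b_i>0$, run Algorithm 1 with $p_i=q_i(b_i/2)$ and $P_i=q_i(b_i/\delta)$.*

*(a) Zone $i$ pays at most $b_i$ per unit time. For every monotone norm and every reference schedule with cost at most $b_i$ in each zone $i$, we have $D(A)\le326mD^*$.*

*(b) With independent standard exponentials $Z_i$, the function*
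$$U(b)=D\Big(\Big(\frac m{\bar R_i(b_i)}+\frac{Z_i}{\bar R_i(b_i/\delta)}\Big)_i\Big)$$
*is convex. Budgets that minimize it within a constant factor, subject to $\sum_ib_i\le B$, give $D(A)=O(m)D^*$ against every schedule of cost at most $B$.*

**Proof:** (a) Here $r_i=R_i(b_i/2)/2$ and $\rho_i=R_i(b_i/\delta)\ge2r_i$. The payment estimate in Proposition 3.1 uses only this inequality, and gives $(1/2+e^{1-4m})b_i\le b_i$.

A user who rejects price $q$ has cost above $q$, so the reference schedule uses such users at rate at most $b_i/q$. This gives $o_i\le b_i/P_i=\delta\rho_i$ and $r_i^*\le2r_i+b_i/p_i=6r_i$. Hence (5) holds.

(b) Each $1/\bar R_i$ is convex, and $D$ is monotone and convex, so $U$ is convex. Let $T_i'\le T_i$ be the time since the latest flagged candidate for $i$. The vector $T'$ has the law of $(2Z_i/\rho_i)_i$. Zones do not compete for local users, so $A_i\le d_i+T_i'$. Since $d_i\le112m/\bar R_i(b_i)$, we obtain $D(A)\le112U(b)$.

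Let $b^*$ be the vector of zone costs of the reference schedule. As in (a), $r_i^*\le2R_i(b_i^*)$. Then (1) and Lemma 3.2, applied at the budgets $b^*$, give $U(b^*)\le(4m+13m)D^*$. ∎

## 4 Lower Bounds from Foresight and Communication

The planner has two advantages over surge pricing: it sees the future, and it sees all zones. We show that either one can be worth the full order $\sqrt{\log N}$. Both constructions use only local users. They bound true costs, so they also apply to mechanisms that pay users at least their costs.

### 4.1 Value of Foresight

**Theorem 4.1.** *For every sufficiently large integer $g$, there is an instance with local users, a monotone norm, $\ln N=\Theta(g^2)$ and a budget $B_0$, such that:*

*(a) some schedule has cost at most $B_0$ and staleness at most $29$;*

*(b) every causal schedule of cost at most $e^gB_0$ has staleness at least $g/2$.*

**Proof:** Take the complete $\Delta$-ary tree of depth $g$, where $\Delta=\lceil e^{3g}\rceil$. Every node except the root is a zone. At a zone of depth $j$, users of *tier* $\ell\in\{0,\dots,g\}$ have arrival rate and cost
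$$\lambda_{j\ell}=g\,2^\ell4^{-j},\qquad c_{j\ell}=\Delta^{-j}e^{6g\ell}.$$
The norm is the maximum of $\sum_{j=1}^g4^{-j}|a_{v_j}|$ over all paths $(v_1,\dots,v_g)$ from depth $1$ to a leaf. Set $B_0=2g^2$.

(a) For a zone $v$ of depth $j$, let $Z_v^\ell(t)$ be $\lambda_{j\ell}$ times the time since its latest tier-$\ell$ arrival. At each time, these are independent standard exponentials. Let $S_v^\ell(t)$ be the sum of $Z_u^\ell(t)$ over $v$ and its ancestor zones $u$. Let $\ell_v(t)$ be the least $\ell<g$ with $S_v^\ell(t)\le14g$, or $g$ if there is none.

The planner buys from a tier-$\ell$ user at $v$ if $\ell_v(t)=\ell$ at some time $t$ from her arrival until just before the next tier-$\ell$ arrival at $v$. At all times, therefore,
$$4^{-j}A_v\le\frac{Z_v^{\ell_v}}{g\,2^{\ell_v}}.$$
Fix a path and $\ell<g$. Among its zones with $\ell_v=\ell$, the deepest has $S_v^\ell\le14g$. These zones thus contribute at most $14\cdot2^{-\ell}$ in total. Adding the zones with $\ell_v=g$ gives
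$$\|A\|\le28+2^{-g}\max_vZ_v^g.$$
The maximum has $L^k$ norm $O(g^2)$, so the staleness is at most $29$ for large $g$.

To bound the cost, note that $\Pr(S_v^\ell>14g)\le e^{-7g}\,\mathbb Ee^{S_v^\ell/2}\le\eta$, where $\eta=2^ge^{-7g}$. For each tier-$\ell$ purchase at $v$, choose a time $t$ that triggers it. Charge the purchase to the first arrival after $t$ that has tier at most $\ell$ and occurs at $v$ or an ancestor. This is no later than the next tier-$\ell$ arrival at $v$. So different tier-$\ell$ purchases at $v$ are charged to different arrivals.

Just before a charged arrival, $S_v^{\ell'}>14g$ for all $\ell'<\ell$. This event has stationary probability at most $\eta^\ell$. The arrivals that can be charged are Poisson with total rate at most $g2^\ell$. Hence the purchase rate is at most $g(2\eta)^\ell$, and the total cost is at most
$$g^2\sum_{\ell\ge0}(2\eta e^{6g})^\ell=g^2\sum_{\ell\ge0}\big(2(2/e)^g\big)^\ell\le B_0.$$

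(b) Call a zone of depth $j$ *dark* if, for every $\ell$, it has no tier-$\ell$ arrival in $(-4^{j-\ell},0]$. Zones are dark independently, each with probability at least $\exp(-g\sum_{\ell\ge0}2^{-\ell})=e^{-2g}$.

Starting from the root $V_0$, let $V_j$ be a uniformly random dark child of $V_{j-1}$. If no child is dark, choose a uniformly random child. All of $V_1,\dots,V_g$ are dark except with probability at most $g\exp(-e^g)$. By symmetry, $V_j$ is uniform on depth $j$. Apart from auxiliary randomness, it depends only on the arrivals in $(-4^j,0]$.

Consider a causal schedule of cost $B\le e^gB_0$. For $v$ of depth $j$ and $\ell\ge1$, let $n_{v\ell}$ count its tier-$\ell$ purchases at $v$ during $(-4^j,-4^{j-\ell}]$. The cost bound gives
$$\sum_{v\text{ of depth }j}\mathbb En_{v\ell}\le4^jB\,\Delta^je^{-6g\ell}.$$
Put $h=\max(j-\ell,0)$. By causality, $V_h$ is independent of these counts. Bounding $n_{V_j\ell}$ by the sum over the depth-$j$ descendants of $V_h$, we obtain
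$$\mathbb En_{V_j\ell}\le\Delta^{-h}\sum_{v\text{ of depth }j}\mathbb En_{v\ell}\le4^gB\,(\Delta e^{-6g})^\ell.$$
The sum over all $j$ and all $\ell\ge1$ is at most $8g^3(4/e^2)^g$, which tends to zero.

With probability $1-o(1)$, therefore, every $V_j$ is dark and every $n_{V_j\ell}$ is zero. In that case $A_{V_j}\ge4^j$ for all $j$, so $\|A\|\ge g$. ∎

### 4.2 Value of Communication

We now let zones observe a public signal, such as a quantized average age or any other short summary of the system.

**Definition 4.1.** A causal schedule for local users uses an *$M$-bit broadcast* if each decision in a zone is a function of that zone's history, a public signal up to the present, and a common random seed. On each unit time interval, the signal ranges over a fixed set of at most $2^M$ possibilities. It may depend on all zones. Future arrivals are independent of the seed and the entire past, including the signal.

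**Theorem 4.2.** *Fix $\varepsilon\in(0,1)$. For every sufficiently large integer $g$, there is an instance with local users, a monotone norm and $\ln N=\Theta(g^2/\varepsilon)$, such that:*

*(a) posted prices that depend only on the current age vector pay at most $2N$ per unit time and have staleness $O(1)$;*

*(b) every schedule with an $N^{1-\varepsilon}$-bit broadcast and cost at most $2Ne^g$ has staleness at least $g/4$.*

**Proof:** Take $n=\lceil e^{2g^2/\varepsilon}\rceil$ disjoint routes of $g$ zones each, so that $N=ng$. The norm is the largest average age on a route. Each zone has cheap users of rate $1$ and cost $1$, and expensive users of rate $\ln N$ and cost $e^{4g}$.

(a) Offer $e^{4g}$ throughout a route when its total age exceeds $12g$, and offer $1$ otherwise. Cheap users always accept, so the total age is at most a sum of $g$ independent standard exponentials. The high price is therefore in force with probability at most $2^ge^{-6g}\le e^{-5g}$. Payments are at most $N+N(1+\ln N)e^{-g}\le2N$.

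For a given route, let $s\le0$ be the last time at which its total age was at most $12g$. All its users in $(s,0]$ accept. Hence $A_i\le A_i(s)+W_i$, where $W_i$ is the time since the latest arrival in zone $i$. Thus $\|A\|\le12+\max_iW_i$. Each $W_i$ is exponential with rate $1+\ln N$, so the staleness is $O(1)$.

(b) Condition on the seed, on everything up to time $-g$, and on the expensive arrivals in the window $(-g,0]$. Call a zone *dark* if it has no cheap arrival in the window. Zones are conditionally independent, and each is dark with probability $e^{-g}$.

For each possible signal $\pi$ on the window, let $S(\pi)$ be the set of zones that would buy a sample in the window if they were dark and received $\pi$. This set is fixed by the conditioning. There are two cases.

- If $|S(\pi)|\ge N/4$, then at least $Ne^{-g}/8$ of its zones are dark. By the Chernoff bound, this fails with probability at most $\exp(-Ne^{-g}/32)$.
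- Otherwise, at least $n/2$ routes have at least half of their zones outside $S(\pi)$. One of these routes is entirely dark, except with probability at most $\exp(-ne^{-g^2}/2)$.

Both failure probabilities are at most $\exp(-n^{1-\varepsilon/2}/32)$. There are at most $2^{gN^{1-\varepsilon}}\le\exp(g^2n^{1-\varepsilon})$ signals. With probability $1-o(1)$, the relevant conclusion therefore holds for all signals, including the one actually sent.

In the first case, the cost incurred in the window is at least $Ne^{3g}/8$. Its expectation is at most $2gNe^g$, so this has probability $o(1)$. In the second case, half of the zones on some route have age at least $g$. Thus $\|A\|\ge g/2$ with probability $1-o(1)$. ∎

Algorithm 1 needs no broadcast. Theorems 3.1 and 4.2 therefore show that the worst-case price of decentralization is $\Theta(\sqrt{\log N})$.

These results also cover additive objectives of the kind used in [1], namely $\mathbb E\|A\|^k$ plus payments. Theorem 3.1 gives the ratio $O((\log N)^{k/2})$. To see that it is tight, rescale the costs in either lower bound so that the budget in part (a) is $1$, and note that $e^g\gg g^k$.

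## 5 Constant-Factor Pricing for Symmetric Norms and Smooth Costs

The lower bounds use both a route structure and widely spread costs. We now examine objectives without the former and distributions without the latter. Users are local throughout this section, and $q_i,R_i$ are as in Section 3.4.

**Algorithm 2** (escalating price with budget $b_i$). Put
$$z_i(x)=\frac{b_i}4e^{x/2},\qquad \phi_i(x)=\int_0^x\frac{dy}{R_i(z_i(y))}.\tag{6}$$
When its age is $\phi_i(x)$, zone $i$ posts the price $q_i(z_i(x))$.

Since $0<R_i\le\alpha_i$, the function $\phi_i$ is an increasing bijection of $[0,\infty)$. Call a norm *weighted symmetric* if it has the form $\|(w_ia_i)_i\|_{\rm s}$, where $w_i>0$ and $\|\cdot\|_{\rm s}$ is a monotone norm invariant under permutations. Such a norm depends only on the empirical distribution of the weighted ages, so it is a natural mean field objective.

**Theorem 5.1.** *Let users be local. Under Algorithm 2, zone $i$ pays at most $b_i$ per unit time. Consider a reference schedule with cost at most $b_i$ in each zone $i$.*

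*(a) If the norm is weighted symmetric and the reference schedule is causal, then $D(A)\le C_kD^*$, where $C_k$ depends only on $k$.*

*(b) Suppose that, for some $\beta_i>0$ and $\kappa\ge1$, we have $\min\{1,c/(\kappa\beta_i)\}\le F_i(c)\le c/\beta_i$ for all $i$ and $c>0$. Then $D(A)\le(1+23\sqrt\kappa)D^*$ for every monotone norm, even if the reference schedule is not causal.*

Uniform costs on $[0,\beta_i]$ have $\kappa=1$. For the truncated normal costs in [1], one can take $\kappa$ to be the ratio of the largest to the smallest density.

### 5.1 Comparison of Symmetric Norms

**Lemma 5.1.** *Let $X_1,\dots,X_N$ be independent and positive, with continuous laws. Let $Y\ge0$ be a random vector on the same space with $\Pr(Y_i<t\le X_i)\le\frac12\Pr(X_i\ge t)$ for all $i$ and $t>0$. For every symmetric monotone norm, $D(X)\le C_k'D(Y)$, where $C_k'$ depends only on $k$.*

**Proof:** Let $n(t)=\#\{i:X_i\ge t\}$ and $M(t)=\mathbb En(t)$. The number of indices with both $X_i\ge t$ and $Y_i\ge t$ has mean at least $M(t)/2$ and second moment at most $M(t)+M(t)^2$. The Paley–Zygmund inequality gives
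$$\Pr\big(\#\{i:Y_i\ge t\}>M(t)/4\big)\ge\min\{1,M(t)\}/32.\tag{7}$$

Choose $\tau_j$ with $M(\tau_j)=j$ for $j=1,\dots,N$, taking $\tau_N=0$. Let $Y^\downarrow$ be the decreasing rearrangement of $Y$. By (7), $\tau_j\le32\,\mathbb EY^\downarrow_{\lceil j/4\rceil}$. Splitting the indices modulo $4$ and using Jensen's inequality gives $\|\tau\|\le128D(Y)$. Also by (7),
$$I:=\int_0^\infty kt^{k-1}\min\{1,M(t)\}\,dt\le32\,\mathbb E\max_iY_i^k.$$

Let $\Theta$ be the least positive integer with $n(\tau_j)\le\Theta j$ for all $j$. Since $\mathbb Ee^{n(\tau_j)}\le e^{2j}$, we have $\Pr(\Theta>u)\le\sum_{j\ge1}e^{-(u-2)j}$ for integers $u\ge3$. Hence $\mathbb E(1+\Theta)^k$ is bounded in terms of $k$ alone.

In the decreasing rearrangement of $X$, all entries after position $\Theta j$ are at most $\tau_j$. Splitting the indices modulo $\Theta$ gives
$$\|X\|\le\Theta\big(\|e_1\|\max_iX_i+\|\tau\|\big).\tag{8}$$

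Define $\Theta_i$ as $\Theta$ but with $X_i$ left out of the counts. It is independent of $X_i$, and $\Theta_i\le\Theta\le1+\Theta_i$. Moreover,
$$\max_iX_i^k\le\tau_1^k+\sum_iX_i^k\mathbf 1_{X_i\ge\tau_1}.$$
Here $\tau_1^k\le I$, and the sum has expectation $I$. It follows that $\mathbb E[\Theta^k\max_iX_i^k]\le2I\,\mathbb E(1+\Theta)^k$. Since $\|e_1\|^kI\le32D(Y)^k$, the lemma follows from (8). ∎

### 5.2 Analysis of the Escalating Price

**Proof of Theorem 5.1:** We omit the zone index when treating a single zone. By (6), the cumulative acceptance rate up to age $\phi(x)$ is $x$. The times between samples are therefore i.i.d. with the law of $\phi(Z)$, where $Z$ is standard exponential. By the renewal-reward theorem, the payment rate is at most
$$\frac{2\,\mathbb Eq(z(Z))}{\mathbb E\phi(Z)}=\frac{2\,\mathbb E[z(Z)/R(z(Z))]}{\mathbb E[1/R(z(Z))]}\le2\,\mathbb Ez(Z)=b.$$
The inequality is Chebyshev's association inequality, since $z$ increases and $1/R(z)$ does not.

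Let $G(t)$ be the event that all users in $(-t,0]$ would reject the price sequence started from age zero at time $-t$. Since prices increase with age, $G(t)$ shrinks as $t$ grows. Put $X=\sup\{t:G(t)\text{ holds}\}$. Then $X$ has the law of $\phi(Z)$, the events $\{X\ge t\}$ and $G(t)$ agree almost surely, and $A\le X$. The variables $X_i$ of different zones are independent.

(a) Define $\tilde\phi$, $\tilde G$ and $\tilde X$ in the same way from $\tilde z(x)=2be^{2x}$. Since $z(y)=\tilde z(y/4)/8$, we have $R(z(y))\ge R(\tilde z(y/4))/8$. Therefore $\phi(x)\le32\tilde\phi(x/4)\le32\tilde\phi(x)$, and $D(A)\le32D(\tilde X)$.

Fix $t=\tilde\phi(x_0)$, and suppose that $\tilde G(t)$ holds and $A^*<t$. Then the reference schedule took a sample at some time $-t+\tilde\phi(x)$ with $0<x\le x_0$. Its cost $c$ exceeded $q(\tilde z(x))$, and all later users up to time $0$ rejected the price sequence.

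By causality and the strong Markov property of the arrivals, these later rejections have conditional probability $e^{x-x_0}$. Bound the indicator of $c>q(\tilde z(x))$ by $c/q(\tilde z(x))$, and sum over the samples. Since cost accrues at expected rate at most $b$,
$$\Pr(A^*<t\le\tilde X)\le b\int_0^{x_0}\frac{e^{x-x_0}}{q(\tilde z(x))}\,d\tilde\phi(x)=be^{-x_0}\int_0^{x_0}\frac{e^x}{\tilde z(x)}\,dx\le\frac{e^{-x_0}}2.$$
As $\Pr(\tilde X\ge t)=e^{-x_0}$, Lemma 5.1 applies to $(w_i\tilde X_i)_i$ and $(w_iA_i^*)_i$. This proves (a).

(b) The lower bound on $F$ gives $R(z)\ge\min\{\alpha,\sqrt{\alpha z/(\kappa\beta)}\}$. Hence
$$\phi(x)\le\frac x\alpha+8\sqrt{\frac{\kappa\beta}{\alpha b}}.\tag{9}$$
By the upper bound on $F$, the reference schedule takes samples of cost above $c$ at rate at least $r^*-\alpha c/\beta$. Integrating over $c$ gives
$$b\ge\frac{\beta(r^*)^2}{2\alpha}.\tag{10}$$
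Together with (1), this yields $\mu\ge\sqrt{\beta/(8\alpha b)}$. So (9) implies $\phi_i(Z_i)\le Z_i/\alpha_i+23\sqrt\kappa\,\mu_i$.

The vector $(Z_i/\alpha_i)_i$ has the law of the times since the latest arrivals in the zones, and those times are at most $A^*$. Thus $D(A)\le D(X)\le D^*+23\sqrt\kappa\,\|\mu\|$, and (1) completes the proof. ∎

Prices must depend on age even for uniform costs. Take the maximum norm, $\alpha_i=\ln N$, $\beta_i=1$ and $b_i=1/\ln N$. By (9), Algorithm 2 has staleness $O(1)$. By (10), any policy with the same total budget samples at least half of the zones at rate at most $2$. Constant prices make these ages independent exponentials, so their staleness is $\Omega(\log N)$.

## 6 Conclusion

We have determined the worst-case order of the freshness lost when zones price on their own, for monotone norms and stationary Poisson users who each sample at most one zone. Two prices per zone come within $O(\sqrt{\log N})$ of a clairvoyant planner. The lack of either foresight or communication can force a loss of this order. For local users, the loss is constant for weighted symmetric norms against causal policies, and for uniform costs against the planner. This gives a finite-population justification for decentralized pricing in those cases.

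We have not optimized the constants. When users choose among zones, our prices are tuned offline through a fixed point, and we do not give an efficient algorithm for finding it. Users who sample several zones at once, and arrival rates that vary over time, are not covered by our upper bounds.
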